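# Fast consensus of high-order multi-agent systems with agent-dependent gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much faster discrete-time integrator agents of order $n$ reach consensus when their constant control gains may differ. With a common gain, the asymptotic convergence rate $r$ is known to satisfy $1-r=O(1/(n\kappa))$, where $\kappa$ is the Laplacian eigenratio. For every $n\ge2$ and every connected undirected unweighted graph, agent-dependent gains are constructed with $1-r=\Omega(1/(n\sqrt\kappa))$. The implied constant is absolute but small. The protocol remains memoryless and time-invariant, and the bound persists for all edge weights in $[1,2]$. On large regular graphs with $N$ nodes, independent random gains give $1/(1-r)=O(n(\sqrt\kappa+\ln N)\ln N)$ with high probability. For fixed $n$, a lower bound on cycles shows that the order $\sqrt\kappa$ is optimal up to a logarithmic factor in the worst case over these weights. For $n=1$, unequal gains give no improvement on unweighted vertex-transitive graphs. Two examples are worked out analytically.

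**Index Terms:** Multi-agent systems; high-order; heterogeneous gains; convergence rate; lower bound.

## I. Introduction

In a consensus problem, agents use measurements relative to their neighbors to agree on a common trajectory. The speed of agreement is usually limited by the eigenratio $\kappa=\lambda_N/\lambda_2$ of the graph Laplacian, which is large on poorly connected networks.

The usual remedies change the network or the structure of the protocol. Xiao and Boyd [1] optimized the edge weights, and Yi et al. [2] designed periodic gains for first-order multi-agent systems (MASs). Dai et al. [3] showed that one tap of memory gives second-order MASs a convergence rate $r$ with $1-r$ of order $1/\sqrt\kappa$.

Memoryless time-invariant protocols for higher-order MASs were studied by You and Xie [4] and by Eichler and Werner [5]. For chains of $n$ integrators, Dai, Yi and Chai [6, Theorem 2] proved that every common gain satisfies
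$$r\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/n},\qquad\text{so that}\qquad 1-r\le\frac{2}{n(\kappa-1)}.\tag{1}$$
They showed that the first bound is attained for $n=2$ and on star graphs, and they turned to time-varying gains to go further. Their proof decouples the network along the Laplacian eigenvectors, which requires all agents to share one gain.

Unequal gains have been examined for platoons and other networks. Barooah et al. [7] improved the stability margin of a platoon by weighting the front and rear neighbors differently. Hao and Barooah [8] concluded, from a continuum approximation around nominal gains, that heterogeneity without this asymmetry leaves the $1/N^2$ scaling unchanged. Martinec et al. [9] and Pates [10] improved platoons with wave-absorbing and heterogeneous dynamic controllers. Benefits of heterogeneous or random parameters were reported in [11]–[13], and Montanari et al. [14] obtained 20–40% faster flocking by numerical optimization of individual gains. We know of no earlier result in which constant agent-dependent gains improve the exponent of $\kappa$ on general graphs.

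This paper keeps the model and the time-invariant protocol of [6], but gives each agent its own gain vector. The contributions are as follows.

(i) For every $n\ge2$ and every connected unweighted graph, positive constant gains are constructed with $1-r=\Omega(1/(n\sqrt\kappa))$. The same gains achieve this for all edge weights in $[1,2]$. The improvement over (1) is of order $\sqrt\kappa$.

(ii) On large regular graphs, the agents can draw their gains independently, knowing only $N$, the degree and an estimate of the spectral gap. With high probability, $1/(1-r)=O(n(\sqrt\kappa+\ln N)\ln N)$.

(iii) On the cycle, where $\sqrt\kappa$ has order $N$, all constant gains satisfy $1-r=O(\ln(nN)/N)$ for some weights in $[1,2]$. Hence the exponent $1/2$ in the robust statement of (i) is optimal. The assumption $n\ge2$ is also necessary.

Section II states the problem. Section III gives a condition for fast consensus and constructs the gains. Section IV treats random gains, and Section V proves the lower bounds. Section VI contains two examples, and Section VII concludes.

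**Notations:** $\mathbf 1$ is the all-ones vector, $y^*$ is the conjugate transpose of $y$, $\otimes$ is the Kronecker product, and $\preceq$ is the semidefinite order. For a nonnegative vector $\nu$ and $y\in\mathbb C^N$, write $\|y\|_\nu^2=\sum_i\nu_i|y_i|^2$.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a connected simple undirected graph with $N\ge2$ nodes, edge set $\mathcal E$ and unit weights. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Let $\mathbf d=[d_1,\dots,d_N]^T$ and $\mathcal D=\mathrm{diag}\{d_i\}$. The Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and quadratic form
$$E(y)=y^*\mathcal Ly=\sum_{\{i,j\}\in\mathcal E}|y_i-y_j|^2 .$$

Let $\gamma$ be the smallest nonzero eigenvalue of $\mathcal D^{-1}\mathcal L$. Then $1/\gamma$ is the best constant in
$$\min_{\alpha\in\mathbb C}\|y-\alpha\mathbf 1\|_{\mathbf d}^2\le E(y)/\gamma ,\tag{2}$$
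and $1/\gamma\le\max_i d_i/\lambda_2\le\kappa$. The Cauchy–Schwarz inequality along a shortest path gives
$$|y_i-y_j|^2\le \mathrm{dist}(i,j)\,E(y).\tag{3}$$

Edge weights $a=(a_{ij})$ are called *admissible* if $a_{ij}=a_{ji}\in[1,2]$ on every edge. Their Laplacian $\mathcal L_a$ satisfies
$$\mathcal L\preceq\mathcal L_a\preceq2\mathcal L\preceq4\mathcal D.\tag{4}$$
The symbols $d_i$, $E$, $\gamma$ and $\kappa$ always refer to unit weights.

### B. Problem Formulation

As in [6], agent $i$ has state $\mathbf x_i=[x_i^{(1)},\dots,x_i^{(n)}]^T$ and dynamics
$$\mathbf x_i(k+1)=A\mathbf x_i(k)+Bu_i(k).\tag{5}$$
Here $\tau>0$ is the sampling period, $B=[0,\dots,0,\tau]^T$, and $A$ has ones on its diagonal, $\tau$ on its superdiagonal and zeros elsewhere. Consider the protocol
$$u_i(k)=K_i\sum_{j\in\mathcal N_i}a_{ij}\big(\mathbf x_j(k)-\mathbf x_i(k)\big),\tag{6}$$
with constant real gains $K_i=[K_{i,1},\dots,K_{i,n}]$. The closed-loop matrix is
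$$H=I_N\otimes A-\mathrm{diag}\{BK_i\}(\mathcal L_a\otimes I_n).$$
It acts as $A$ on the consensus subspace $\mathbf 1\otimes\mathbb R^n$. Hence $\det(zI-H)=(z-1)^nR(z)$, where $R$ is the characteristic polynomial of the dynamics of the differences $\mathbf x_i-\mathbf x_j$.

**Definition 1.** The *convergence rate* $r$ is the largest modulus of a root of $R$. For given gains, the *worst-case rate* $\bar r$ is the maximum of $r$ over all admissible weights.

Consensus is reached asymptotically from every initial state if and only if $r<1$. For a common gain, $r$ is the rate used in [6]. Unit weights are admissible, so an upper bound on $\bar r$ can be compared directly with (1).

The gains are in one-to-one correspondence with the polynomials
$$q_i(s)=\sum_{l=1}^n\tau^{n-l+1}K_{i,l}\,s^{l-1}.$$
Let $Q(s)=\mathrm{diag}\{q_i(s)\}$. Let $\mathcal T(a)$ be the sum, over all spanning trees, of the product of the edge weights.

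**Lemma 1.** *With $s=z-1$,*
$$s^nR(z)=\det\big(s^nI+Q(s)\mathcal L_a\big),\qquad R(1)=\mathcal T(a)\sum_{i}\prod_{j\ne i}q_j(0).\tag{7}$$

*Proof.* In the coordinates $\tau^{l-1}[x_1^{(l)},\dots,x_N^{(l)}]^T$, $l=1,\dots,n$, the matrix $H-I$ is the block companion matrix of $s^nI+Q(s)\mathcal L_a$. This gives the first identity.

The polynomial $\det(\xi I+Q\mathcal L_a)$ in $\xi$ has no constant term. Its linear coefficient is the sum of the principal minors of $Q\mathcal L_a$ of order $N-1$. By the matrix-tree theorem, this sum is $\mathcal T(a)\sum_i\prod_{j\ne i}q_j$. Put $\xi=s^n$, divide by $s^n$ and let $s\to0$. ∎

**Remark 1.** If $r<1$, the consensus subspace has an invariant complement. The agents therefore approach a common solution of $\mathbf x(k+1)=A\mathbf x(k)$, as in [6]. With unequal gains, this solution need not start from the arithmetic mean of the initial states.

## III. Accelerated consensus by agent-dependent constant gains

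In this section $n\ge2$, and the gains have the form
$$q_i(s)=\frac{1}{8\sigma_i}(s+h_i)(s+\delta)^{n-2},\qquad \sigma_i\ge d_i,\quad 0<h_i\le\frac1{30}.\tag{8}$$

### A. A condition for fast consensus

For $\omega\ge0$, define vectors $\mu(\omega)$ and $g(\omega)$ by
$$\mu_i(\omega)=\frac{\sigma_ih_i}{\omega^2+h_i^2},\qquad g_i(\omega)=\frac{\sigma_i\omega^2}{\omega^2+h_i^2}.$$
If the edges are viewed as springs, these play the roles of the mass and the damping of agent $i$ at frequency $\omega$. The next lemma asks that no oscillation be slower than $\omega_0$, and that every faster oscillation meet enough damping.

**Lemma 2.** *Let $0<\omega_0\le\min_ih_i/4$ and $\Gamma\ge1/\omega_0$. Suppose that for all $y\in\mathbb C^N$,*
$$\min_\alpha\|y-\alpha\mathbf 1\|^2_{\mu(0)}\le\frac{E(y)}{128\,\omega_0^2},\tag{9}$$
$$\|y\|^2_{\mu(\omega)}\le\Gamma\|y\|^2_{g(\omega)}+\frac{E(y)}{128\,\omega^2}\qquad\text{for all }\omega\ge\omega_0.\tag{10}$$
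*Then the gains (8) with $\delta=1/(250n\Gamma)$ give $\bar r\le1-\delta/2$.*

*Proof.* Note that $n\delta\le\omega_0/250$. Fix admissible weights, and suppose that $R(z)=0$ with $|z|\ge1-\delta/2$. Put $s=z-1$ and $\omega=|s|$. By (7), $s\ne0$. Also $s\neq-h_i$, because $h_i>\delta$. From $|z|^2\ge1-\delta$ we get
$$2\,\mathrm{Re}\,s\ge-\omega^2-\delta.\tag{11}$$
Let $\phi=(1+\delta/s)^{n-2}$. By (11),
$$|1+\delta/s|^2=1+\delta(2\,\mathrm{Re}\,s+\delta)/\omega^2\ge1-\delta,$$
so $|\phi|\ge1-n\delta\ge1/2$.

Take $y\ne0$ in the kernel of $s^nI+Q(s)\mathcal L_a$, and set $p_i=sy_i/(s+h_i)$. Then
$$s\sigma_ip_i+\tfrac18\phi\,(\mathcal L_ay)_i=0.\tag{12}$$
Define
$$X=\sum_i\sigma_i|p_i|^2>0,\qquad Y=\sum_i\sigma_ih_i|p_i|^2>0,\qquad Z=\tfrac18y^*\mathcal L_ay\ge\tfrac18E(y).$$
Multiplying (12) by $\bar s\bar y_i=(\bar s+h_i)\bar p_i$ and summing gives
$$\omega^2X+sY+\bar s\phi Z=0.\tag{13}$$
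Consequently,
$$\tfrac12Z\le|\phi|Z\le\omega X+Y.\tag{14}$$
In particular,
$$\omega X\le Y\quad\Longrightarrow\quad E(y)\le32Y.\tag{15}$$

*Case 1: $\omega\le\omega_0$.* Here $\omega\le h_i/4$, so $\omega X\le Y$ and $Y\le\frac{16}9\omega^2\|y\|_{\mu(0)}^2$. Summing (12) over $i$ gives $\sum_i\sigma_ip_i=0$, which can be written as
$$\sum_i\mu_i(0)y_i=\sum_i\mu_i(0)y_i\frac{s}{s+h_i}.$$
Since $|s/(s+h_i)|\le1/3$, the Cauchy–Schwarz inequality yields
$$\min_\alpha\|y-\alpha\mathbf 1\|_{\mu(0)}^2=\|y\|^2_{\mu(0)}-\frac{|\sum_i\mu_i(0)y_i|^2}{\sum_i\mu_i(0)}\ge\frac89\|y\|^2_{\mu(0)}.$$
By (9) and (15), $Y\le E(y)/64\le Y/2$. This is a contradiction.

*Case 2: $\omega>\omega_0$.* By (4) and $\sigma_i\ge d_i$, we have $\mathcal L_a\,\mathrm{diag}\{\sigma_i^{-1}\}\,\mathcal L_a\preceq4\mathcal L_a$. So (12) gives $\omega^2X\le|\phi|^2Z/2$, and therefore
$$\omega X\le|\phi|\sqrt{XZ/2}\le|\phi|\,(Z/2+X/4).$$
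Inserting this into (14) gives $Z\le X/2+4Y$. Since $Y\le X/30$, it follows that $Y+Z\le X$.

Next, $\omega|\phi-1|\le\omega(e^{n\delta/\omega}-1)\le2n\delta$. Take the real part of (13) and use (11) to obtain
$$\omega^2X\le\tfrac12(\omega^2+\delta)(Y+Z)+2n\delta Z.$$
Using $Y+Z\le X$, then $n\ge2$ and (14), we get
$$\omega^2X\le(1+4n)\delta\,(Y+Z)\le\tfrac92n\delta\,(3Y+2\omega X).$$
Since $9n\delta\le\omega/2$, this implies
$$\omega^2X\le27n\delta\,Y.\tag{16}$$

Thus $\omega X\le Y$, and (15) applies. Moreover, (16) and $Y\le X/30$ give $\omega^2\le n\delta$. By (11), $2\,\mathrm{Re}\,s\ge-2n\delta\ge-h_i/2$, so
$$\tfrac12(\omega^2+h_i^2)\le|s+h_i|^2\le2(\omega^2+h_i^2).$$
Hence $Y\le2\omega^2\|y\|^2_{\mu(\omega)}$ and $\|y\|^2_{g(\omega)}\le2X$. Now (10), (15) and (16) give
$$Y\le4\Gamma\omega^2X+\frac{E(y)}{64}\le\Big(\frac{108}{250}+\frac12\Big)Y<Y,$$
which is again a contradiction. ∎

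### B. Design of the gains

An agent with small $h_i$ damps slow oscillations well, but it adds a large mass. Such agents must therefore be sparse, and yet spread evenly enough that no slow oscillation avoids them. The following notion measures this.

For $t\ge1$, let $G_t=(\mathcal D+t^2\mathcal L)^{-1}$. The matrix $\mathcal D+t^2\mathcal L$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence it and its principal submatrices have entrywise nonnegative inverses. Note also that $G_t\mathbf d=\mathbf 1$.

**Definition 2.** A nonnegative vector $\nu$ is *$t$-balanced* if all entries of $G_t\nu$ lie in $[1/4,\,3/2]$.

**Lemma 3.** *If $\nu$ is $t$-balanced, then for all $y\in\mathbb C^N$,*
$$\|y\|_\nu^2\le\tfrac32\big(\|y\|_{\mathbf d}^2+t^2E(y)\big),\qquad\|y\|_{\mathbf d}^2\le8\|y\|_\nu^2+12t^2E(y).\tag{17}$$

*Proof.* For a positive vector $w$, expansion gives the classical ground-state identity
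$$E(y)-\sum_i\frac{(\mathcal Lw)_i}{w_i}|y_i|^2=\sum_{\{i,j\}\in\mathcal E}w_iw_j\Big|\frac{y_i}{w_i}-\frac{y_j}{w_j}\Big|^2\ge0.$$
Let $v=G_t\nu$, so that $t^2\mathcal Lv=\nu-\mathcal Dv$. The choice $w=v$ gives $t^2E(y)\ge\frac23\|y\|_\nu^2-\|y\|_{\mathbf d}^2$. The choice $w=3\cdot\mathbf 1-v$, whose entries lie in $[3/2,3]$, gives $t^2E(y)\ge\frac1{12}\|y\|_{\mathbf d}^2-\frac23\|y\|_\nu^2$. ∎

One balanced vector is used for each band of frequencies. Choose
$$\Lambda\ge1,\qquad\theta\ge\max\{30\Lambda,\gamma^{-1/2}\}.$$
Let $J$ be the largest integer with $30\Lambda\,8^J\le\theta$, and put $t_l=\theta/4^l\ge30$ for $l=0,\dots,J$. From now on, $c=5\cdot10^{-12}$.

**Theorem 1.** *Consider the MAS (5) with $n\ge2$ under the protocol (6). For $l=0,\dots,J$, let $\nu^l$ be a $t_l$-balanced vector. Assume that whenever $\nu_i^l>0$,*
$$\nu_i^l\ge\frac{d_it_l}{30\Lambda}\qquad\text{and}\qquad\nu_i^l\ge\nu_i^k\ \text{ for all }k\ge l.\tag{18}$$
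*Call the least $l$ with $\nu_i^l>0$ the level of agent $i$, and set*
$$(\sigma_i,h_i)=\begin{cases}\big(30\Lambda\nu_i^l/t_l,\ \ \Lambda8^l/\theta\big)&\text{if $i$ has level $l$},\\[2pt] \big(d_i,\ \ 1/30\big)&\text{if $i$ has no level}.\end{cases}\tag{19}$$
*Then the gains (8) with $\delta=2c/(n\Lambda\theta)$ give*
$$\bar r\le1-\frac{c}{n\Lambda\theta}.$$

*Proof.* By (18) and the choice of $J$, we have $\sigma_i\ge d_i$ and $1/\theta\le h_i\le1/30$. We apply Lemma 2 with
$$\omega_0=\frac1{2000\,\theta},\qquad\Gamma=100\,\Gamma_0,\qquad\Gamma_0=\frac{\Lambda}{\theta\omega_0^2}=4\cdot10^6\Lambda\theta .$$
These values give the stated $\delta$, so it remains to verify (9) and (10).

For $0\le k\le J$, let $\mathcal V_k$ be the set of agents that have level at least $k$ or no level. An agent of level $l$ has $\mu_i(0)=30\cdot2^{-l}\nu_i^l$, and an agent with no level has $\mu_i(0)=30d_i$. The first inequality in (17) gives
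$$\sum_{i\in\mathcal V_k}\mu_i(0)|y_i|^2\le30\|y\|_{\mathbf d}^2+45\sum_{l=k}^J2^{-l}\big(\|y\|_{\mathbf d}^2+t_l^2E(y)\big)\le120\|y\|_{\mathbf d}^2+90t_k^2E(y).\tag{20}$$
Apply this with $k=0$ to $y-\alpha\mathbf 1$, and use (2). The left side of (9) is then at most $210\theta^2E(y)$, so (9) holds.

Now let $4^k\omega_0\le\omega<4^{k+1}\omega_0$ with an integer $k\ge0$. Every agent with $h_i\le\Lambda8^k/\theta$ satisfies
$$\mu_i(\omega)=\frac{h_i}{\omega^2}\,g_i(\omega)\le\Gamma_0\,g_i(\omega).\tag{21}$$
If $k>J$, this covers all agents, and (10) holds.

If $k\le J$, then (21) covers the agents outside $\mathcal V_k$. For the others, use $\mu_i(\omega)\le\mu_i(0)$, (20) and the second inequality in (17):
$$\sum_{i\in\mathcal V_k}\mu_i(\omega)|y_i|^2\le960\|y\|^2_{\nu^k}+1530\,t_k^2E(y).\tag{22}$$
Since $t_k<1/(500\omega)$, the last term is at most $E(y)/(128\omega^2)$.

An agent with $\nu_i^k>0$ has some level $l\le k$, and so $h_i/\omega\le2000\Lambda2^l$. By (18),
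$$g_i(\omega)=\frac{\sigma_i}{1+h_i^2/\omega^2}\ge\frac{30\Lambda4^l\nu_i^k/\theta}{2\,(2000\Lambda2^l)^2}=\frac{15\,\nu_i^k}{\Gamma_0}.$$
Hence $960\|y\|_{\nu^k}^2\le64\Gamma_0\|y\|_{g(\omega)}^2$. Combining this with (21) and (22) proves (10), because $65\Gamma_0\le\Gamma$. ∎

**Remark 2.** Covering a wide frequency band by several relaxation times is a classical idea in viscoelastic modeling [15]. Here each agent can supply only one relaxation time $1/h_i$, so the different times have to be distributed over the graph.

### C. Construction on an arbitrary graph

It remains to find balanced vectors whose nonzero entries are large enough for (18). Define
$$V_i=V_i(t)=\frac1{(G_t)_{ii}}=\min\big\{\|y\|_{\mathbf d}^2+t^2E(y):\ y_i=1\big\}.\tag{23}$$
The minimizer $\psi^i$ is the $i$-th column of $G_t$ divided by $(G_t)_{ii}$. By (23), $V_i(t)\ge d_i$, and $V_i(t)$ is nondecreasing in $t$. Call agent $i$ *light* at scale $t$ if $V_i(t)\ge td_i/30$.

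**Lemma 4.** *Let $t\ge1$.*

*(i) If $\nu\ge0$ and $\nu\ne0$, then $G_t\nu$ attains its maximum at a node where $\nu_i>0$. In particular, $(G_t)_{ji}\le(G_t)_{ii}$.*

*(ii) $V_i\ge\frac t2\,|\{j\in\mathcal N_i:d_j\ge t\}|$.*

*(iii) If $t\le\max\{\gamma^{-1/2},7N\}$ and $V_i\le t^2/16$, then some light agent $j$ satisfies $V_j\le\frac{16}9V_i$ and $\psi^j_i\ge\frac23$.*

*Proof.* (i) At a maximum of $v=G_t\nu$, we have $\nu_i=d_iv_i+t^2(\mathcal Lv)_i>0$.

(ii) A neighbor $j$ with $d_j\ge t$, together with the edge $\{i,j\}$, contributes to (23) at least
$$\min_{\xi}\big(d_j\xi^2+t^2(1-\xi)^2\big)=\frac{d_jt^2}{d_j+t^2}\ge\frac t2 .$$

(iii) Let $\ell=\lfloor t^2/(16V_i)\rfloor\ge t^2/(32V_i)$, and let $\mathcal B$ be the set of nodes within distance $\ell$ of $i$. Since $E(\psi^i)\le V_i/t^2$, (3) gives $\psi_j^i\ge3/4$ for $j\in\mathcal B$. By (23),
$$\sum_{j\in\mathcal B}d_j\le\tfrac{16}9V_i,\qquad V_j\le\frac{V_i}{(\psi_j^i)^2}\le\tfrac{16}9V_i\quad(j\in\mathcal B).\tag{24}$$
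For $j\in\mathcal B$, applying (3) to $\psi^j$ now gives $|1-\psi_i^j|^2\le\ell V_j/t^2\le1/9$. Thus $\psi_i^j\ge2/3$ and $V_i\le\frac94V_j$. It suffices to show that $\mathcal B$ contains a light agent.

Suppose that it does not. Then every $j\in\mathcal B$ has $d_j>30V_j/t\ge b$, where $b=40V_i/(3t)$. By (24), $|\mathcal B|\le2t/15$.

Let $\ell'\le\ell$ be the largest distance from $i$ to a node of $\mathcal B$, and take a shortest path to such a node. The nodes of this path at distances $0,3,6,\dots$ below $\ell'$ have disjoint neighbor sets, all contained in $\mathcal B$. Hence $\ell'b/3\le|\mathcal B|$, and
$$\ell'\le\frac{3t^2}{100V_i}<\ell.$$
So $\mathcal B$ is the whole graph, and $t\ge15N/2>7N$. Moreover, by (3) and (24), every $y$ satisfies
$$\|y-y_i\mathbf 1\|_{\mathbf d}^2\le\tfrac{16}9V_i\,\ell'E(y)\le\tfrac{4}{75}t^2E(y).$$
Thus $\gamma^{-1/2}<t$ as well, contrary to the assumption on $t$. ∎

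The count of disjoint neighbor sets is the classical bound on the diameter in terms of the minimum degree. The next proof is a discrete form of Gauss's minimum-energy principle in potential theory.

**Lemma 5.** *Let $1\le t\le\max\{30,\gamma^{-1/2}\}$. There is a set $S$ of light agents such that the vector $\nu$ with $\nu_i=V_i(t)$ on $S$ and $\nu_i=0$ elsewhere is $t$-balanced.*

*Proof.* Among all sets of light agents, choose $S$ to minimize
$$F=\tfrac12\nu^TG_t\nu-\mathbf 1^T\nu,$$
and put $v=G_t\nu$. Removing $i\in S$ changes $F$ by $V_i(\frac32-v_i)$. Hence $v_i\le3/2$ on $S$, and by Lemma 4(i) this holds everywhere.

Adding a light agent $i\notin S$ changes $F$ by $V_i(v_i-\frac12)$, so $v_i\ge1/2$ for such an agent. For $i\in S$, we have $v_i\ge(G_t)_{ii}V_i=1$. Thus $v_i\ge1/2$ at every light agent. If $t\le30$, all agents are light and the proof is complete.

Let $t>30$, so that $t\le\gamma^{-1/2}$. For any $j$, the vector $w=v-v_j\psi^j$ vanishes at $j$, and $((\mathcal D+t^2\mathcal L)w)_i=\nu_i\ge0$ for $i\ne j$. Hence $w\ge0$, that is, $v_i\ge v_j\psi_i^j$ for all $i$.

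An agent with $d_i<t$ is either light or has $V_i<t^2/30$. In the latter case, Lemma 4(iii) gives $v_i\ge\frac12\cdot\frac23$. So $v_i\ge1/3$ whenever $d_i<t$.

Finally, let $i$ be any agent that is not light. By Lemma 4(ii), fewer than $d_i/15$ of its neighbors have degree at least $t$. The $i$-th row of $(\mathcal D+t^2\mathcal L)v=\nu$ then gives
$$v_i\ge\frac{t^2}{(1+t^2)d_i}\sum_{j\in\mathcal N_i}v_j\ge\frac{900}{901}\cdot\frac{14}{15}\cdot\frac13>\frac14 .$$
This completes the proof. ∎

**Theorem 2.** *Consider the MAS (5) with $n\ge2$ on any connected graph $\mathcal G$ under the protocol (6). There are positive constant gains $K_1,\dots,K_N$ such that, for all edge weights in $[1,2]$,*
$$r\le1-\frac{c}{n\max\{30,\gamma^{-1/2}\}}\le1-\frac{c}{30\,n\sqrt\kappa}.\tag{25}$$

*Proof.* Take $\Lambda=1$ and $\theta=\max\{30,\gamma^{-1/2}\}\le30\sqrt\kappa$. Let $\nu^l$ be the vector of Lemma 5 at scale $t_l$. The first condition in (18) holds because $\nu^l$ is supported on light agents. The second holds because $V_i(t)$ is nondecreasing in $t$. Theorem 1 gives (25), and all coefficients of (8) are positive. ∎

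**Remark 3.** The acceleration does not use large gains, since the coefficients of $q_i$ sum to $q_i(1)<1/(7d_i)$. It also needs few special agents. Indeed, $\mathbf 1^T\nu^l=\mathbf d^TG_{t_l}\nu^l\le\frac32\sum_id_i$. By (18), the agents that have a level carry at most a fraction $\sum_l45/t_l\le7\theta^{-1/3}$ of the total degree. All other agents use one gain vector divided by their degree.

**Remark 4.** The constant $c$ has not been optimized. With this value, (25) improves on (1) only for very large $\kappa$, so the content of Theorem 2 is the exponent. Section VI gives two graph families on which the constants are moderate.

## IV. Accelerated consensus by random gains

The sets in Lemma 5 depend on the whole graph. On a regular graph they can be replaced by independent random choices, made once before the protocol starts.

**Theorem 3.** *Consider the MAS (5) with $n\ge2$ on a connected $d$-regular graph under the protocol (6). Let $\Lambda=100\ln N$, and suppose that*
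$$\max\{30\Lambda,\gamma^{-1/2}\}\le\theta\le7N.$$
*Each agent selects each $l\in\{0,\dots,J\}$ with probability $\pi_l=30\Lambda/t_l$, all selections being independent. Agent $i$ sets $h_i=\Lambda8^l/\theta$ for the least selected $l$, and $h_i=1/30$ if it selects none. Then, with probability at least $1-1/N$, the gains (8) with $\sigma_i=d$ and $\delta=2c/(n\Lambda\theta)$ give*
$$\bar r\le1-\frac{c}{100\,n\,\theta\ln N}.$$

*Proof.* First, $V_i(t)\ge td/54$ for all $i$ and $1\le t\le7N$. If $d\ge t$, this follows from Lemma 4(ii). If $d<t$ and $V_i>t^2/16$, it is immediate. Otherwise Lemma 4(iii) gives $V_i\ge\frac9{16}\cdot\frac{td}{30}$.

The choice of $J$ ensures $\pi_l\le1$. Let $\nu_i^l=d/\pi_l$ if agent $i$ selects $l$, and $\nu_i^l=0$ otherwise. Then (18) holds, and (19) gives exactly the stated gains.

Each entry of $G_{t_l}\nu^l$ is a sum of independent nonnegative variables, and it has mean $1$ because $G_{t_l}\mathbf d=\mathbf 1$. By Lemma 4(i), each summand is at most
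$$\beta=\frac{54}{t_ld}\cdot\frac{d}{\pi_l}=\frac{1.8}{\Lambda}.$$
For independent variables in $[0,\beta]$ whose sum has mean $1$, the Chernoff bound [16, Theorem 1.1] states that the sum lies outside $[1/2,3/2]$ with probability at most $2e^{-1/(12\beta)}$. Here this is at most $2N^{-4}$.

There are $N(J+1)\le N^2$ entries in total. Hence, with probability at least $1-1/N$, every $\nu^l$ is $t_l$-balanced, and Theorem 1 applies. ∎

**Remark 5.** The count in Lemma 4(iii) shows that a connected $d$-regular graph has diameter at most $3N/d$. By (3), $1/\gamma\le3N^2$. Thus $\theta=\max\{30\Lambda,\gamma^{-1/2}\}$ is allowed for all large $N$, and it gives
$$\frac1{1-\bar r}=O\big(n(\sqrt\kappa+\ln N)\ln N\big).$$
For $n=2$, all agents have the same velocity gain, and only the position gains are random.

## V. Lower bounds on the convergence rate

The next theorem allows arbitrary real gains, of any sign and size.

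**Theorem 4.** *Consider the MAS (5) under the protocol (6).*

*(i) If $n=1$ and $\mathcal G$ is vertex-transitive with unit weights, then $r\ge(\kappa-1)/(\kappa+1)$.*

*(ii) If $n\ge1$ and $\mathcal G$ is the cycle with $N\ge4$ nodes, then*
$$\bar r\ge1-\frac{\ln(16nN^3)}{N-1}.\tag{26}$$

*Proof.* (i) This is the standard convexity and symmetry argument; compare [13], [17]. Here $Q$ is constant, and $H=I-Q\mathcal L$ has the same eigenvalues as the symmetric matrix $I-\mathcal L^{1/2}Q\mathcal L^{1/2}$, which fixes $\mathbf 1$. Hence $r$ is the spectral norm of
$$I-\tfrac1N\mathbf 1\mathbf 1^T-\mathcal L^{1/2}Q\mathcal L^{1/2}.$$
This norm is convex in $Q$ and invariant under graph automorphisms. Averaging $Q$ over the automorphisms yields a common gain without increasing $r$, and (1) applies.

(ii) We may assume $\bar r<1-1/N$, since otherwise (26) holds. Let $\ell=\lfloor N/2\rfloor-1$. The endpoints of the edge $\{1,2\}$ are at distance at least $\ell$ from those of the edge $\{\ell+2,\ell+3\}$. Give these edges the weights $1+\alpha$ and $1+\beta$, where $\alpha,\beta\in\{0,1\}$, and give all other edges weight $1$.

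The four closed-loop matrices have the form
$$H_{\alpha\beta}=H_{00}+\alpha U+\beta W,$$
where the nonzero block rows and columns of $U$ and $W$ belong to the endpoints of the respective edges. The $(i,j)$ block of $H_{00}$ vanishes when $\mathrm{dist}(i,j)>1$. Therefore
$$UH_{00}^kW=WH_{00}^kU=0\qquad\text{for }0\le k<\ell.$$

Consider
$$\Delta_p=\mathrm{tr}\big(H_{11}^p-H_{10}^p-H_{01}^p+H_{00}^p\big).$$
This is the sum of the traces of all words of length $p$ in $H_{00},U,W$ that contain both $U$ and $W$. Read cyclically, such a word passes from $U$ to $W$ and from $W$ to $U$. Its trace vanishes unless both passages contain at least $\ell$ factors $H_{00}$. Since $2\ell+2\ge N-1$, we have $\Delta_p=0$ for $p<N-1$. The $n$ consensus eigenvalues cancel in $\Delta_p$, so $|\Delta_p|\le4n(N-1)\bar r^{\,p}$ for all $p$.

All roots of the polynomials $R_{\alpha\beta}$ lie inside the unit circle. Hence
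$$\ln R_{\alpha\beta}(1)=-\sum_{p\ge1}\frac{\mathrm{tr}\,H_{\alpha\beta}^p-n}{p}.$$
On the other hand, the four values of $\mathcal T$ are $N$, $2N-1$, $2N-1$ and $4(N-1)$. The factor in (7) that depends on the gains is nonzero and common to all four cases. Thus
$$\frac{R_{11}(1)R_{00}(1)}{R_{10}(1)R_{01}(1)}=1-\frac1{(2N-1)^2}.$$
Taking logarithms, we obtain
$$\frac1{4N^2}\le\sum_{p\ge N-1}\frac{\Delta_p}{p}\le\frac{4n\,\bar r^{\,N-1}}{1-\bar r}\le4nN\,e^{-(N-1)(1-\bar r)}.$$
This gives (26). ∎

On the cycle, $\lambda_2=4\sin^2(\pi/N)$ and $2\le\lambda_N\le4$, so $\sqrt\kappa$ has order $N$. Theorems 2 and 4 then give the following.

**Corollary 1.** *Fix $n\ge2$. On cycles, the supremum of $1-\bar r$ over constant agent-dependent gains is $\Omega(\kappa^{-1/2})$ and $O(\kappa^{-1/2}\ln\kappa)$ as $N\to\infty$. Over common gains it is $O(\kappa^{-1})$.*

## VI. Examples

Both examples have $n=2$ and unit weights. Their gains are chosen by hand, following the principle of Section III that a few agents use a much smaller position gain than the rest.

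**Example 1:** Join two complete graphs with $m\ge3$ nodes each by a single edge. Then $\lambda_2$ and $\lambda_N$ are the roots of $\lambda^2-(m+2)\lambda+2$. By (1), every common gain has
$$r\ge\Big(1-\frac8{(m+2)^2}\Big)^{1/4}=1-\frac2{m^2}+O(m^{-3}).$$

Let the two endpoints of the joining edge use $q_{\rm b}(s)=(s+\frac7{18m})/m$, and let all other agents use $q_{\rm c}(s)=(2s+1)/m$. Put $P=s^2+q_{\rm c}+(m-1)q_{\rm b}$. Splitting (7) according to the symmetries of the graph gives
$$R(z)=z^{4(m-2)}\,P\,\big[s^2P+2q_{\rm b}(s^2+q_{\rm c})\big].$$
As $m\to\infty$, each of the last two factors has one root $z\to0$. Their other roots have the form $s=w/m$. Up to $O(1/m)$, the values of $w$ are $-25/18$ and the roots of
$$w^3+\tfrac{25}{18}w^2+2w+\tfrac79=\big(w+\tfrac12\big)\big(w^2+\tfrac89w+\tfrac{14}9\big).$$
Hence $r=1-\frac4{9m}+O(m^{-2})$. Two special agents thus enlarge $1-r$ by a factor asymptotic to $2m/9$ over the best common gain.

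**Example 2:** On the path with $N$ nodes, take $K_i=[\tau^{-2},\tau^{-1}]$ for $i<N$ and $K_N=[0,\tau^{-1}]$. Then $q_i=z$ for $i<N$ and $q_N=s$. This is the leapfrog scheme for the wave equation with a classical absorbing boundary, in the spirit of [9].

The leading principal minors $D_k$ of $s^2I+Q\mathcal L$ satisfy $D_0=1$, $D_1=z^2-z+1$ and
$$D_k=(z^2+1)D_{k-1}-z^2D_{k-2},\qquad 2\le k<N.$$
Thus $D_k-D_{k-1}=sz^{2k-1}$ for $1\le k<N$, and
$$D_N=sz(D_{N-1}-D_{N-2})=s^2z^{2N-2}.$$
So $r=0$, whereas (1) gives $r\ge0.9752$ for every common gain when $N=10$. These constant gains reach consensus at step $2(N-1)$, as does the time-varying protocol of [6, Theorem 3]. The example also shows that, when the weights are known exactly, $\kappa$ alone gives no lower bound on $r$. For this reason Theorem 4(ii) is stated for $\bar r$.

## VII. Conclusions

For integrator agents of order at least two, the lower bound (1) depends on the agents sharing one gain. Agent-dependent constant gains reduce the time constant $1/(1-r)$ from order $n\kappa$ to order $n\sqrt\kappa$ on every connected graph with edge weights in $[1,2]$. On large regular graphs, independent random gains do so up to logarithmic terms. On cycles, for fixed order and in the worst case over these weights, no constant gains can improve this by more than a logarithmic factor.

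The results concern the asymptotic rate and give no bound on the transient. It remains open whether the logarithm in (26) can be removed, and whether Theorem 2 extends to arbitrary positive weights.

## References

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

[2] J.-W. Yi, L. Chai, and J. Zhang, "Average consensus by graph filtering: New approach, explicit convergence rate and optimal design," arXiv:1808.01418.

[3] J. Dai, J.-W. Yi, and L. Chai, "Accelerating the convergence rate of consensus for second-order multi-agent systems by memory information," arXiv:2303.14023.

[4] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[5] A. Eichler and H. Werner, "Closed-form solution for optimal convergence speed of multi-agent systems with discrete-time double-integrator dynamics for fixed weight ratios," *Systems & Control Letters*, vol. 71, 2014.

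[6] J. Dai, J.-W. Yi, and L. Chai, "Fast consensus of high-order multi-agent systems," arXiv:2205.08063.

[7] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[8] H. Hao and P. Barooah, "Control of large 1D networks of double integrator agents: Role of heterogeneity and asymmetry on stability margin," arXiv:1011.0791.

[9] D. Martinec, I. Herman, Z. Hurák, and M. Šebek, "Wave-absorbing vehicular platoon controller," *European Journal of Control*, vol. 20, 2014.

[10] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271.

[11] F. Molnar, T. Nishikawa, and A. E. Motter, "Asymmetry underlies stability in power grids," arXiv:2103.10952.

[12] Y. Zhang, J. L. Ocampo-Espindola, I. Z. Kiss, and A. E. Motter, "Random heterogeneity outperforms design in network synchronization," arXiv:2105.11476.

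[13] A. N. Montanari, P. Zanin, and A. E. Motter, "Disorder-promoted stability," arXiv:2609.25226.

[14] A. N. Montanari, A. E. D. Barioni, C. Duan, and A. E. Motter, "Optimal flock formation induced by agent heterogeneity," arXiv:2504.12297.

[15] H.-P. Liu, D. L. Anderson, and H. Kanamori, "Velocity dispersion due to anelasticity; implications for seismology and mantle composition," *Geophysical Journal of the Royal Astronomical Society*, vol. 47, 1976.

[16] D. P. Dubhashi and A. Panconesi, *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[17] S. Boyd, P. Diaconis, P. Parrilo, and L. Xiao, "Fastest mixing Markov chain on graphs with symmetries," *SIAM Journal on Optimization*, vol. 20, 2009.
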